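\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[small]{titlesec}
\usepackage{natbib,amsmath,amssymb,amsthm,times}
\bibpunct{(}{)}{;}{a}{}{,}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{condition}{Condition}
\DeclareMathOperator\sgn{sgn}
\DeclareMathOperator\Var{Var}
\def\bA{\mathbf{A}}
\def\bI{\mathbf{I}}
\def\bW{\mathbf{W}}
\def\bX{\mathbf{X}}
\def\bY{\mathbf{Y}}
\def\bu{\mathbf{u}}
\def\bv{\mathbf{v}}
\def\bzero{\mathbf{0}}
\def\bOmega{\boldsymbol{\Omega}}
\def\cU{\mathcal{U}}
\def\what{\widehat}

\begin{document}

\title{A Short Proof of the Convergence Rate for Composition-Adjusted Thresholding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Compositional data record proportions only, so the covariance matrix of the underlying log-abundances must be estimated indirectly. Cao, Lin, and Li proposed composition-adjusted thresholding (COAT) for this purpose. They derived its rate of convergence under the spectral norm when the covariance matrix is sparse, the log-abundances are sub-Gaussian, and the variances of their pairwise products are bounded away from zero. We give a short, self-contained proof of that theorem. Each entry of the estimator depends on just eight sample moments, and its squared threshold is a fixed polynomial in them, up to the tuning parameter. One moment inequality, proved in a few lines, therefore replaces the truncation arguments and term-by-term expansions of the original analysis. The proof also yields their support recovery theorem, shows that their fourth-moment condition is redundant, and relaxes the restriction on the dimension $p$ and sample size $n$ from $\log p=o(n^{1/5})$ to $\log p=o(n^{1/2})$. For soft thresholding, the exponent $1/2$ cannot be increased.
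\end{abstract}

\section{Introduction}
Many scientific measurements reveal how a whole is divided among its parts, but not how large the whole is. Microbiome sequencing is a leading example: it reports the relative abundances of a large number of taxa, whereas questions about their interactions concern absolute abundances. In the usual model, a latent vector $\bW=(W_1,\dots,W_p)^T$ with positive components, the \emph{basis}, gives rise to the observed composition $\bX=(X_1,\dots,X_p)^T$ through
\[
X_j=\frac{W_j}{W_1+\dots+W_p},\quad j=1,\dots,p.
\]
The target is the \emph{basis covariance matrix} $\bOmega_0=(\omega_{ij}^0)$, that is, the covariance matrix of $\bY=(Y_1,\dots,Y_p)^T$ with $Y_j=\log W_j$.

If $\bY$ were observed, a sparse $\bOmega_0$ could be estimated by thresholding. \citet{BL08} analyzed hard thresholding, and \citet{RLZ09} allowed general thresholding functions. \citet{CL11} scaled each threshold by an estimated standard error, assuming $\log p=o(n^{1/3})$ in the sub-Gaussian case. \citet{AS24} carried this adaptive approach over to covariance operators by means of chaining bounds.

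For compositional data, \citet{CLL19} combined adaptive thresholding with the centered log-ratio transformation of \citet{Ait03}. The main theorem on their composition-adjusted thresholding (COAT) estimator is a spectral norm bound consisting of an estimation error and an approximation error. We refer to the January 2016 version of their article as CLL. Later work has treated heavy tails by changing the estimator. \citet{HLZZ20} used medians of means, together with thresholds that avoid estimating the variances of products, and \citet{LSCX23} used Huber-type M-estimators. For the COAT estimator itself, we know of no proof other than that of its proposers.

The difficult part of the theorem is to control the data-dependent thresholds. They involve fourth powers of data that have been centered twice, across components and across observations. CLL undo both centerings by expansion. This brings in all $p^4$ fourth-order sample moments of $\bY$, which are handled by truncation and by a separate condition on the population fourth moments.

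In this article, we show that neither centering has to be undone in the sample. Centering across components preserves the independence of the observations, so we apply concentration directly to the centered log-ratios. They are compared with $\bY$ only at the population level, where the Cauchy--Schwarz inequality suffices. Centering across observations is absorbed into a fixed polynomial in eight moments, and all we use about this polynomial is that it is Lipschitz on bounded sets. The result is a proof of Theorems 1 and 2 of CLL, for the same estimator and all of their thresholding functions, over a wider range of dimensions. Its only probabilistic tools are the inequalities of Markov, H\"older, and Minkowski.

The individual ingredients are not new, although we prove each of them. The covariance bound in Proposition \ref{prop:ident} is due to CLL. Lemma \ref{lem:conc} is a known Bernstein-type inequality for sub-Weibull variables \citep[see][]{KC22}, and its proof, which bounds a moment of a sum by a product, is in the spirit of \citet{Lat97}. Treating a statistic as a smooth function of sample moments is classical \citep{Cra46}. The final passage from entrywise to spectral error is a standard one; see \citet{CZ12} and \citet[Theorem 6.27]{Wai19}. Our contribution is the reduction that makes these elementary facts sufficient.

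Section 2 describes the effect of the log-ratio transformation, and Section 3 defines the estimator. Section 4 states the assumptions and results, and Section 5 compares the two proofs. The Appendix contains the proofs, with Sections A.1--A.3 forming the entire proof of the main theorem.

\section{Approximate Identifiability of the Moments}
For a matrix $\bA=(a_{ij})$, let $\|\bA\|_2$ be the spectral norm and $\|\bA\|_1=\max_j\sum_i|a_{ij}|$. Recall that $\|\bA\|_2\le\|\bA\|_1$ if $\bA$ is symmetric. Sparsity is measured by the class of \citet{BL08},
\[
\cU(q,s_0(p),M)=\left\{\bOmega\colon\bOmega\succ0,\ \max_j\omega_{jj}\le M,\ \max_i\sum_{j=1}^p|\omega_{ij}|^q\le s_0(p)\right\},
\]
where $0\le q<1$, and $|\omega|^0$ is read as $I(\omega\ne0)$. The \emph{centered log-ratios} are the observable variables
\[
\gamma_j=\log X_j-\frac1p\sum_{i=1}^p\log X_i=Y_j-\bar Y,\quad\text{where }\bar Y=\frac1p\sum_{i=1}^pY_i.
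\]
The estimator below does not change when a constant vector is added to $\bY$. Like CLL, we therefore take $E\bY=\bzero$ throughout, so that $E\gamma_j=0$ as well.

\begin{proposition}\label{prop:ident}
Let $\bOmega_0\in\cU(q,s_0(p),M)$ and $\delta=M^{1-q}s_0(p)/p$. For all $i,j$ and every square-integrable random variable $R$,
\[
|E\gamma_i\gamma_j-\omega_{ij}^0|\le3\delta\quad\text{and}\quad|E(\bar YR)|\le(\delta\,ER^2)^{1/2}.
\]
\end{proposition}

The first inequality is the approximate identifiability found by CLL. The second extends it to higher moments, because a monomial in the $\gamma_j$ differs from the same monomial in the $Y_j$ by a multiple of $\bar Y$. The slower rate $\delta^{1/2}$ does no harm, since the higher moments enter only through the scale of the thresholds.

\section{The Composition-Adjusted Thresholding Estimator}
Let $\bY_k=(Y_{k1},\dots,Y_{kp})^T$, $k=1,\dots,n$, be independent copies of $\bY$. Write $\gamma_{kj}$ for the corresponding centered log-ratios and $\bar\gamma_j=n^{-1}\sum_k\gamma_{kj}$. The quantities $\omega_{ij}^0$ and $\theta_{ij}=\Var(Y_iY_j)$ are estimated by
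\[
\hat\gamma_{ij}=\frac1n\sum_{k=1}^n(\gamma_{ki}-\bar\gamma_i)(\gamma_{kj}-\bar\gamma_j),\qquad
\hat\theta_{ij}=\frac1n\sum_{k=1}^n\{(\gamma_{ki}-\bar\gamma_i)(\gamma_{kj}-\bar\gamma_j)-\hat\gamma_{ij}\}^2.
\]
Given a tuning parameter $\lambda>0$, the COAT estimator is the symmetric matrix $\what\bOmega=(\hat\omega_{ij})$ with
\[
\hat\omega_{ij}=S_{\lambda_{ij}}(\hat\gamma_{ij}),\qquad\lambda_{ij}=\lambda\sqrt{\hat\theta_{ij}}.
\]
Here $S_t$, $t\ge0$, may be any functions such that
\[
\text{(i) } S_t(z)=0\text{ whenever }|z|<t,\qquad\text{(ii) } |S_t(z)-z|\le t\text{ for every }z.
\]
This covers every rule allowed by CLL, including hard thresholding, the adaptive lasso rule, and soft thresholding $S_t(z)=\sgn(z)(|z|-t)_+$.

\section{Theoretical Properties}
As in CLL, the dimension $p$ tends to infinity with $n$, while $q$, $M$, and the constants $\alpha$ and $\tau$ below stay fixed. The phrase ``for large $n$'' means beyond an index that depends only on the fixed constants and on the sequences $p$ and $s_0(p)$. In particular, that index does not otherwise depend on the distribution of $\bY$.

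\subsection{Assumptions}
\begin{condition}\label{cond:tail}
For some $\alpha>0$, $E\exp(\alpha Y_j^2)\le2$ for all $j$.
\end{condition}

\begin{condition}\label{cond:sparse}
$\bOmega_0\in\cU(q,s_0(p),M)$ with $s_0(p)=o(p)$, and $\log p=o(n^{1/2})$.
\end{condition}

\begin{condition}\label{cond:lower}
For some $\tau>0$, $\theta_{ij}\ge\tau$ for all $i,j$.
\end{condition}

These are Conditions 1--3 of CLL, except that they require $\log p=o(n^{1/5})$. We do not use their Condition 4, which asks that
\begin{equation}\label{eq:four}
\max_{i,j,\ell}\left|\sum_{m=1}^pEY_iY_jY_\ell Y_m\right|=o(p).
\end{equation}
In fact it follows from Conditions \ref{cond:tail} and \ref{cond:sparse}. The sum equals $pE(\bar YY_iY_jY_\ell)$, and Condition \ref{cond:tail} gives $EY_j^6\le6/\alpha^3$. By Proposition \ref{prop:ident} and H\"older's inequality, the left side of \eqref{eq:four} is thus at most $p(6\delta/\alpha^3)^{1/2}=o(p)$.

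\subsection{Main Results}
Write
\[
r=\sqrt{\frac{\log p}{n}}+\frac{s_0(p)}{p}.
\]
The following result contains Theorem 1 of CLL.

\begin{theorem}[Rate of convergence]\label{thm:rate}
Assume Conditions \ref{cond:tail}--\ref{cond:lower}. There are constants $C_0,C_*>0$, depending only on $\alpha,\tau,M,q$, with the following property. If
\begin{equation}\label{eq:lambda}
\lambda=C_1\sqrt{\frac{\log p}{n}}+C_2\frac{s_0(p)}{p}
\end{equation}
with fixed $C_1,C_2\ge C_0$, then for large $n$,
\[
P\left\{\|\what\bOmega-\bOmega_0\|_2\le C_*s_0(p)\lambda^{1-q}\right\}\ge1-8p^{-2}.
\]
In particular, $\|\what\bOmega-\bOmega_0\|_2=O_p\{s_0(p)r^{1-q}\}$ uniformly on $\cU(q,s_0(p),M)$.
\end{theorem}

The proof bounds each entry separately, and so it gives their Theorem 2 as well.

\begin{theorem}[Support recovery]\label{thm:supp}
In the setting of Theorem \ref{thm:rate}, with probability tending to one, $\hat\omega_{ij}=0$ for all $(i,j)$ such that $\omega_{ij}^0=0$. Suppose further that every nonzero entry satisfies $|\omega_{ij}^0|\ge C\lambda\sqrt{\theta_{ij}}$ for a fixed $C>3/2$. Then, with probability tending to one, $\sgn(\hat\omega_{ij})=\sgn(\omega_{ij}^0)$ for all $(i,j)$.
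\end{theorem}

The exponent $1/2$ in Condition \ref{cond:sparse} is the largest for which Theorem \ref{thm:rate} holds. In higher dimensions a single observation can inflate a threshold. The example below meets all the other assumptions, with $\alpha=3/8$, $q=0$, and $s_0(p)=M=\tau=1$.

\begin{proposition}\label{prop:sharp}
Let $\bY\sim N_p(\bzero,\bI_p)$, $n^{1/2}=o(\log p)$, and $\log p=o(n)$. Use soft thresholding with \eqref{eq:lambda}, where $s_0(p)=1$ and $C_1,C_2>0$ are any fixed constants. Then $\|\what\bOmega-\bI_p\|_2/r\to\infty$ in probability.
\end{proposition}

\section{Discussion}
Both proofs bound $\hat\gamma_{ij}-\omega_{ij}^0$, control $\hat\theta_{ij}$, and then sum along rows. They differ in what these steps require. For concentration, CLL quote exponential inequalities for first and second moments and use two truncation arguments for third and fourth moments. Here Lemma \ref{lem:conc} covers all four orders. For the variance estimates, CLL introduce uncentered intermediate statistics, expand the resulting differences, and invoke \eqref{eq:four}. Here $\hat\theta_{ij}$ and $\theta_{ij}$ are values of one polynomial at two nearby points. For the thresholding step, CLL pass through a thresholded population matrix and bound six further sums, where we use one scalar inequality with two cases.

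We have not optimized the constants. As in CLL, the theory concerns the tuning parameter \eqref{eq:lambda}, and not one selected by cross-validation. The boundary regime $\log p\asymp n^{1/2}$, which lies outside their assumptions, is covered by neither Theorem \ref{thm:rate} nor Proposition \ref{prop:sharp}.

\appendix
\numberwithin{equation}{section}
\section*{Appendix: Proofs}
\addtocounter{section}{1}
\setcounter{equation}{0}

\subsection{Proof of Proposition \ref{prop:ident}}
Since $|\omega_{ij}^0|\le M$, we have $|E(Y_i\bar Y)|\le p^{-1}\sum_jM^{1-q}|\omega_{ij}^0|^q\le\delta$. Averaging over $i$ gives $E\bar Y^2\le\delta$. The first claim now follows from $\gamma_i\gamma_j=Y_iY_j-Y_i\bar Y-Y_j\bar Y+\bar Y^2$, and the second from the Cauchy--Schwarz inequality.\qed

\subsection{Concentration Inequalities}
\begin{lemma}\label{lem:conc}
Let $d\in\{1,2\}$. Let $T$ be a sum of $n$ independent copies of a random variable $\xi$ with $E\xi=0$ and $E|\xi|^\ell\le(\ell!)^d$ for all integers $\ell\ge2$. Then, for every even $m\ge2$,
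\[
P\left\{\frac{|T|}{n}\ge e^5\left(\sqrt{\frac mn}+\frac{2m^d}{n}\right)\right\}\le e^{-m}.
\]
\end{lemma}

\begin{proof}
Put $t=(\sqrt{n/m}+2m^{d-1})^{-1}$ and $c_\ell=t^\ell|E\xi^\ell|/\ell!$, so that $c_0=1$ and $c_1=0$. For $2\le\ell\le m$ we have $\ell!\le2m^{\ell-2}$, and hence $c_\ell\le2t^2(tm^{d-1})^{\ell-2}$. As $tm^{d-1}\le1/2$, it follows that $c_2+\dots+c_m\le4t^2\le4m/n$. By the multinomial theorem and independence,
\[
\frac{E(tT)^m}{m!}\le\sum_{\ell_1+\dots+\ell_n=m}c_{\ell_1}\cdots c_{\ell_n}\le(c_0+\dots+c_m)^n\le e^{4m}.
\]
Markov's inequality and $m!\le m^m$ give $P(t|T|\ge e^5m)\le e^{-m}$, which is the claim.
\end{proof}

\begin{lemma}\label{lem:entry}
Under Conditions \ref{cond:tail} and \ref{cond:sparse}, there is a constant $K=K(\alpha,M,q)$ such that $\max_{i,j}\theta_{ij}\le K$ and, for large $n$, with probability at least $1-8p^{-2}$,
\[
\max_{i,j}|\hat\gamma_{ij}-\omega_{ij}^0|\le Kr,\qquad\max_{i,j}|\hat\theta_{ij}-\theta_{ij}|\le K\eta,
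\]
where $\eta=\sqrt r+(\log p)^2/n\to0$.
\end{lemma}

\begin{proof}
Constants implied by $O(\cdot)$ depend only on $\alpha,M,q$, and we take $n$ so large that $r\le1$.

\emph{Sample moments.} Condition \ref{cond:tail} and $1+x^\ell/\ell!\le e^x$ for $x\ge0$ give $EY_j^{2\ell}\le\alpha^{-\ell}\ell!$ for integers $\ell\ge1$. By Minkowski's inequality, each of the variables $1,Y_j,\bar Y,\gamma_j$ therefore has $(2\ell)$th moment at most $B^\ell\ell!$, where $B=\max(1,4/\alpha)$. If $F$ is a product of $2d$ such variables, $d\in\{1,2\}$, then H\"older's inequality and $(2\ell)!\le4^\ell(\ell!)^2$ yield
\begin{equation}\label{eq:mom}
E|F|^\ell\le B^{d\ell}(d\ell)!\le(4B^2)^\ell(\ell!)^d.
\end{equation}
In particular, $\theta_{ij}\le EY_i^2Y_j^2\le4B^2$. Since $E|F-EF|^\ell\le2^\ell E|F|^\ell$, Lemma \ref{lem:conc} applies to $\xi=(F-EF)/(8B^2)$. Use it with $m=2\lceil2\log p\rceil$ for the monomials $F=\gamma_i^a\gamma_j^b$, where $a,b\in\{0,1,2\}$ are not both zero and $d=\lceil(a+b)/2\rceil$. Outside an event of probability at most $8p^2e^{-m}\le8p^{-2}$, we obtain
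\begin{equation}\label{eq:event}
\hat u_{ab}\equiv\frac1n\sum_{k=1}^n\gamma_{ki}^a\gamma_{kj}^b=E\gamma_i^a\gamma_j^b+O\left(\sqrt{\frac{\log p}{n}}+\frac{(\log p)^d}{n}\right)
\end{equation}
simultaneously for all $i,j,a,b$. Suppose from now on that \eqref{eq:event} holds, and fix $i$ and $j$.

\emph{Covariances.} The expression $\hat\gamma_{ij}=\hat u_{11}-\hat u_{10}\hat u_{01}$ involves only $d=1$, for which the error in \eqref{eq:event} is $O(r)$. Since $E\gamma_i=E\gamma_j=0$, Proposition \ref{prop:ident} gives $\hat\gamma_{ij}=\omega_{ij}^0+O(r)$.

\emph{Variances.} Let $u_{ab}=EY_i^aY_j^b$. Replacing one factor at a time expresses $Y_i^aY_j^b-\gamma_i^a\gamma_j^b$ as a sum of $a+b\le4$ terms $\bar YR$, where each $R$ is a product of at most three factors from $Y_i,Y_j,\gamma_i,\gamma_j$. By Proposition \ref{prop:ident} and \eqref{eq:mom}, each term has mean $O(\sqrt r)$. Thus \eqref{eq:event} gives $\hat u_{ab}=u_{ab}+O(\eta)$.

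For any pair $(U,V)$ with finite fourth moments, put $v_{ab}=EU^aV^b$, so that $v_{00}=1$. The variance of $(U-EU)(V-EV)$ is the following polynomial in the other eight moments:
\[
\Phi(\bv)=\sum_{a,b=0}^2\binom2a\binom2b(-v_{10})^{2-a}(-v_{01})^{2-b}v_{ab}-(v_{11}-v_{10}v_{01})^2.
\]
Applied to the law of $(Y_i,Y_j)$, this gives $\theta_{ij}=\Phi(\bu)$. Applied to the empirical law of the pairs $(\gamma_{ki},\gamma_{kj})$, it gives $\hat\theta_{ij}=\Phi(\what\bu)$. By \eqref{eq:mom}, $|u_{ab}|\le4B^2$, so for large $n$ both $\bu$ and $\what\bu$ lie in the fixed cube $[-5B^2,5B^2]^8$. Since $\Phi$ is Lipschitz on this cube, $\hat\theta_{ij}-\theta_{ij}=O(\eta)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:rate}}
Take $C_0=4K/\sqrt\tau$ and work on the event of Lemma \ref{lem:entry}. By that lemma and Condition \ref{cond:lower}, for large $n$ we have $\tau/4\le\hat\theta_{ij}\le4K$ for all $i,j$. Since $\lambda\ge C_0r$,
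\[
|\hat\gamma_{ij}-\omega_{ij}^0|\le Kr\le\lambda_{ij}/2\le\lambda\sqrt K.
\]
If $|\omega_{ij}^0|<\lambda_{ij}/2$, then $|\hat\gamma_{ij}|<\lambda_{ij}$, and (i) gives $\hat\omega_{ij}=0$. Otherwise, (ii) gives $|\hat\omega_{ij}-\omega_{ij}^0|\le3\lambda_{ij}/2$. In both cases,
\begin{equation}\label{eq:min}
|\hat\omega_{ij}-\omega_{ij}^0|\le3\min(|\omega_{ij}^0|,\lambda_{ij}/2)\le3|\omega_{ij}^0|^q(\lambda\sqrt K)^{1-q}.
\end{equation}
Summing over one index and using symmetry, we conclude that
\[
\|\what\bOmega-\bOmega_0\|_2\le\|\what\bOmega-\bOmega_0\|_1\le3K^{(1-q)/2}s_0(p)\lambda^{1-q}.
\]
The last assertion of the theorem follows from $\lambda\le\max(C_1,C_2)r$.\qed

\subsection{Proof of Theorem \ref{thm:supp}}
On the same event, \eqref{eq:min} shows that $\hat\omega_{ij}=0$ whenever $\omega_{ij}^0=0$. Also, $\max_{i,j}\hat\theta_{ij}/\theta_{ij}\le1+K\eta/\tau\to1$. For large $n$, every nonzero entry therefore satisfies
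\[
|\hat\omega_{ij}-\omega_{ij}^0|\le\tfrac32\lambda\sqrt{\hat\theta_{ij}}<C\lambda\sqrt{\theta_{ij}}\le|\omega_{ij}^0|,
\]
so that $\hat\omega_{ij}$ has the sign of $\omega_{ij}^0$.\qed

\subsection{Proof of Proposition \ref{prop:sharp}}
The derivation of \eqref{eq:event} and of the covariance bound in Lemma \ref{lem:entry} restricted the dimension only through $r\le1$. Here $r\to0$, so $\max_j|\bar\gamma_j|$ and $\max_j|\hat\gamma_{jj}-1|$ are both $O_p(r)$. Let $J$ be the index that maximizes $Y_{1j}$. The maximum of $p$ independent standard normal variables is $\{1+o_p(1)\}\sqrt{2\log p}$ and their average is $o_p(1)$. Keeping only the term $k=1$ in $\hat\theta_{JJ}$, we find
\[
\sqrt{\hat\theta_{JJ}}\ge\frac{|(\gamma_{1J}-\bar\gamma_J)^2-\hat\gamma_{JJ}|}{\sqrt n}=\{2+o_p(1)\}\frac{\log p}{\sqrt n}.
\]
Hence $\lambda_{JJ}/r\to\infty$ in probability. Since $\hat\gamma_{JJ}\ge0$, soft thresholding gives
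\[
\|\what\bOmega-\bI_p\|_2\ge1-\hat\omega_{JJ}=\min(1,\lambda_{JJ}+1-\hat\gamma_{JJ})=\min\{1,\lambda_{JJ}+O_p(r)\}.
\]
Dividing by $r$ proves the proposition.\qed

\end{document}
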